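# On the Energy of Polar Encoders and Decoders Under Arbitrary Message Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to encode and decode a polar code in the Thompson VLSI model is studied when the designer may choose which message goes with which codeword. The channel is a fixed binary-input symmetric channel with finite output alphabet and capacity $0<C<1$. Circuits are fully parallel and have data-independent schedules. For codes of length $N$, rate $R$ bounded away from zero, and Bhattacharyya threshold $\delta\le 1/N$, it is shown that the minimum encoding energy is $N^{3/2}/\chi$ up to polylogarithmic factors, where $\chi=(1-R/C)^{-1}$. For $\delta=P_{\mathrm e}/N$ with $P_{\mathrm e}<1$ fixed, the same rule gives the minimum energy, over all algorithms, of decoding with block error probability at most $P_{\mathrm e}$. Systematic circuits reach both bounds. On the erasure channel they use energy $O(\chi^{4.459})$, which is below the known $\Omega(\chi^{5.325})$ lower bound for Arıkan's encoding map. The lower bounds rest on rank inequalities derived from a recent correlation inequality of Chang, Liu and Liu. These also give the exact minimum bisection of every weakly decreasing monomial code.

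## I. Introduction

Blake and Kschischang [1], [2] showed that polar encoders of rate $R>1/2$ need energy $\Omega(N^{3/2})$ in the Thompson model [3]. They obtained the same rule for a class of successive cancellation decoders of rate $R>2/3$. Their encoder bound concerns the particular map from messages to codewords defined by Arıkan [4]. The rate and the block error probability, however, depend only on the set of codewords and on how it is decoded. In this paper we ask how much of this energy is due to the code, and how much to the labeling of its codewords.

We show that the code itself costs $\tilde\Theta(N^{3/2}/\chi)$, where $\chi$ is the reciprocal gap to capacity. We assume a fixed symmetric channel, rates bounded away from zero, and fully parallel circuits with data-independent schedules. For encoding, the rule holds for every Bhattacharyya threshold $\delta\le1/N$. For decoding, it holds for the usual threshold $\delta=P_{\mathrm e}/N$. The lower bounds apply to every labeling, linear or not, and to every algorithm and layout. When $\delta=P_{\mathrm e}/N$, the quantity $\chi$ grows as a power of $N$, so the same code can be used with polynomially less energy than $N^{3/2}$. Some restriction on $\delta$ is necessary for decoding: we exhibit polar codes that need energy $\tilde\Omega(N^{3/2})$ to encode but only $\tilde O(N^{5/4})$ to decode with error probability $1/N$.

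Section II reviews earlier work, and Section III fixes the model. Section IV finds the minimum bisection of a polar code and applies it to encoders. Section V treats decoders, and Section VI constructs matching circuits. Section VII restates the results in terms of $\chi$, and Section VIII lists open questions. The estimates on polarization are proved in the Appendix.

*Notation:* Logarithms are base 2, and $N=2^n$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\log N$. Rows, columns and codeword positions are indexed by $\{0,1\}^n$, and juxtaposition of strings denotes concatenation. The complement of a set $L$ is $\bar L$. We write $F(X,L)$ for the submatrix of $F$ with rows $X$ and columns $L$. A subset of $\{0,1\}^n$ is *increasing* if it is closed under changing a 0 to a 1.

## II. Prior Related Work

The closest work is [1] and its journal version [2]. The problem of bounding decoders that are not derived from Arıkan's graph is raised in [1]. Energy bounds that hold for all codes appear in [6], [7], and Blake [8] has recently met such bounds using LDPC codes. The shifted tilings of Section V follow the stencil method of Grover [6].

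The cut rank of Section IV is the state dimension of a minimal trellis [9]. Kasami *et al.* [10] showed that the standard coordinate order minimizes state complexity for Reed–Muller codes. Lemma 3 collects known properties of lexicographic standard monomials (see [11]). Nie and Wang [12] combined standard monomials with the FKG inequality to bound ranks. We use instead the inequality of Chang, Liu and Liu [5], which settled Chvátal's conjecture in the correlation form of [13].

Our encoder is a pruned version of the two-pass systematic encoder of [14], [15], laid out as a fat-tree [16]. Our decoder runs the simplified successive cancellation algorithm of Alamdar-Yazdi and Kschischang [17]. Mondelli *et al.* [18] bounded the size of its pruned tree from above in order to study latency. Here we need two-sided estimates in terms of the actual gap to capacity.

## III. Computational Model

### A. Circuits

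We use the Thompson model as in [1]. Nodes and wires occupy the squares of a unit grid, and wires may cross. In one clock cycle a wire carries at most one bit in each direction, and a wire in use is active along its whole length. A circuit with area $A$, $T$ clock cycles and average active fraction $q$ has energy $E=qAT$.

Circuits are *fully parallel*: each input symbol and each output bit has its own node. The cycles in which a wire is used do not depend on the data. Consequently, the total number of times that a bit crosses a grid line is $O(E)$. We place no restriction on $q$.

**Definition 1.** A *labeling* of a code $\mathcal C$ with $2^K$ words is a bijection $\{0,1\}^K\to\mathcal C$. An *encoder* is a circuit that computes some labeling. A *decoder* is a circuit that estimates a uniform message, under some labeling, from the channel outputs. A labeling is *systematic* if the message appears in fixed positions of the codeword.

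**Lemma 1** (Thompson [3]). *If every bisection of the output nodes of a circuit cuts at least $\omega$ wires, then $A\ge\omega^2/4$.*

### B. Polar Codes

Let $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$. Its entry in row $s$ and column $x$ is 1 exactly when $x\le s$ coordinatewise. Arıkan's matrix differs from $F$ by a permutation of columns. For $\mathcal A\subseteq\{0,1\}^n$, let $\mathcal C(\mathcal A)$ be the span of the rows in $\mathcal A$, and put $K=|\mathcal A|$ and $R=K/N$. When $\mathcal A$ is increasing, $\mathcal C(\mathcal A)$ is a *weakly decreasing monomial code* in the terminology of [19].

Write $V^0$ and $V^1$ for the worse and the better polar transform of a channel $V$, and let $Z(V)$ be its Bhattacharyya parameter. For a string $w$, let $W_w$ be obtained from $W$ by applying the transforms $w_1,w_2,\ldots$ in order.

**Standing assumptions.** We fix a binary-input memoryless symmetric channel $W$ with finite output alphabet and capacity $0<C<1$, and a constant $R_0>0$. A *polar code* is $\mathcal C(\mathcal A)$ with
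$$\mathcal A=\{s: Z(W_s)\le\delta\},\qquad 0<\delta\le 1/N,\qquad R\ge R_0 .$$
We put $\varepsilon=C-R$ and $\chi=C/\varepsilon$, and take $N$ sufficiently large. Hidden constants depend only on $W$, $R_0$ and any other parameter declared fixed.

By [19, Prop. 5 and Lemma 7], such a set $\mathcal A$ is increasing and is closed under replacing a substring $01$ by $10$.

**Definition 2.** A prefix $w$ is *mixed* if some but not all of its extensions lie in $\mathcal A$, and is *pure* otherwise. Let $M_i$ be the number of mixed prefixes of length $i$. Let $b_j$ be the number of edges of the cube in direction $j$ with exactly one end in $\mathcal A$.

For increasing $\mathcal A$ we have $b_j=\sum_{s\in\mathcal A}(2s_j-1)$. For a polar code, the second closure property therefore gives
$$b_1\ge b_2\ge\cdots\ge b_n=M_{n-1}. \tag{1}$$

**Example 1.** For $\mathcal A=\{111,110,101,011,100\}$, the mixed prefixes are the empty string, $0$ and $01$. Also $(b_1,b_2,b_3)=(3,1,1)$.

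**Lemma 2.** *Every polar code has the following properties.*

(a) *$\varepsilon=\Omega(N^{-0.42})$ and $b_n=\tilde\Theta(N\varepsilon)$.*

(b) *$M_i=\tilde O\big((2/3)^{n-i}N\varepsilon\big)$, uniformly in $0\le i<n$.*

(c) *If $\delta\ge N^{-c}$ for a fixed $c$, then $b_i\ge n^2N\varepsilon$ for some $i=n-O(\log n)$.*

*Proof.* See the Appendix. ∎

## IV. Lower Bound for All Encoders

### A. Cut Rank

In this subsection $\mathcal A$ is any increasing set.

**Definition 3.** For a set $L$ of positions, let $r(L)=\operatorname{rank}F(\mathcal A,L)$. The *cut rank* of $L$ is $\lambda(L)=r(L)+r(\bar L)-K$.

For $D\subseteq\{0,1\}^n$, write $D^*=\{s:\mathbf 1-s\notin D\}$.

**Lemma 3.** *To every $L\subseteq\{0,1\}^n$ one can assign an increasing set $D(L)$ of size $|L|$ such that $F(D(L),L)$ is nonsingular and $D(\bar L)=D(L)^*$.*

*Proof.* For $n=0$ put $D(L)=L$. Otherwise let $L_a=\{y:ay\in L\}$, and put
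$$D(L)=\{0y:y\in D(L_0\cap L_1)\}\cup\{1y:y\in D(L_0\cup L_1)\}.$$
By induction, $|D(L)|=|L|$ and the map $D$ preserves inclusion. It follows, again by induction, that $D(L)$ is increasing. The two halves of $D(L)^*$ are $D(L_0\cup L_1)^*=D(\bar L_0\cap\bar L_1)$ and $D(L_0\cap L_1)^*=D(\bar L_0\cup\bar L_1)$. These are the halves of $D(\bar L)$.

A combination of the rows in $D(L)$ has the form $(a+b,b)$. Here $a$ and $b$ are combinations of the rows $D(L_0\cap L_1)$ and $D(L_0\cup L_1)$, respectively, of the matrix of half the size. Suppose that the combination vanishes on $L$. Then $a$ vanishes on $L_0\cap L_1$, so its coefficients are zero. Then $b$ vanishes on $L_0\cup L_1$, so its coefficients are zero too. ∎

Give the cube the uniform measure. For a Boolean function $f$, let $\mathrm{Inf}_j[f]$ be the probability that flipping coordinate $j$ changes $f$. Let $\hat g(Q)=\mathbb E[g(S)(-1)^{\sum_{j\in Q}S_j}]$ and $g^*(s)=1-g(\mathbf 1-s)$.

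**Lemma 4** (Chang, Liu and Liu [5, Thm. 1.2]). *Let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing. Put $\gamma=\operatorname{Cov}(f,g)$ and $\gamma^*=\operatorname{Cov}(f,g^*)$, which are nonnegative by Harris's inequality. Then*
$$\Sigma:=\sum_{Q\ne\emptyset}\hat g(Q)^2\max_{j\in Q}\mathrm{Inf}_j[f]\le\frac{2\gamma\gamma^*}{\gamma+\gamma^*},$$
*where $0/0$ is read as $0$.*

In particular, $\gamma+\gamma^*\ge2\Sigma$ and $\gamma\ge\Sigma/2$.

**Theorem 1.** *Let $\mathcal A$ be increasing, and let $|L|=pN$. Then*
$$\lambda(L)\ge4p(1-p)\min_j b_j. \tag{2}$$
*The minimum of $\lambda$ over all bisections is exactly $\min_jb_j$, and a half-cube attains it. Moreover, if $|L|\le2^{i-1}$ with $1\le i\le n$, then*
$$r(L)\ge R|L|+\frac{|L|}{2N}\min_{j\le i}b_j. \tag{3}$$

*Proof.* Let $f$ and $g$ be the indicators of $\mathcal A$ and $D(L)$, so that $\mathrm{Inf}_j[f]=2b_j/N$. By Lemma 3,
$$r(L)\ge|\mathcal A\cap D(L)|=R|L|+N\gamma,\qquad r(\bar L)\ge|\mathcal A\cap D(L)^*|=R|\bar L|+N\gamma^*.$$
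Adding these gives $\lambda(L)\ge N(\gamma+\gamma^*)\ge2N\Sigma$. Since $\sum_{Q\ne\emptyset}\hat g(Q)^2=p(1-p)$, we obtain (2).

Now split the positions according to coordinate $j$, and let $\mathcal A_0\subseteq\mathcal A_1$ be the two corresponding slices of $\mathcal A$. The codewords are the words $(a+b,b)$ with $a\in\mathcal C(\mathcal A_0)$ and $b\in\mathcal C(\mathcal A_1)$. Both halves have rank $|\mathcal A_1|$, so the cut rank is $|\mathcal A_1|-|\mathcal A_0|=b_j$.

For (3), let $p'=\mathbb E[g(S)\mid S_{i+1},\ldots,S_n]$. Then $p'\le|L|/2^i\le1/2$, and hence
$$\sum_{Q\cap\{1,\ldots,i\}\ne\emptyset}\hat g(Q)^2=\mathbb E[p'(1-p')]\ge p/2.$$
Thus $N\gamma\ge N\Sigma/2\ge(p/2)\min_{j\le i}b_j$. ∎

*Remark 1.* The exact formula is as strong as Chvátal's conjecture. If $L$ is increasing, then $r(L)=|\mathcal A\cap L|$. The code is invariant under $x\mapsto\mathbf 1-x$, so if also $L=L^*$, then $\lambda(L)=2|\mathcal A\cap L|-K$. For these sets, (2) is the form of the conjecture given in [13].

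### B. Encoder Circuits

**Lemma 5.** *Divide the nodes of an encoder for $\mathcal C(\mathcal A)$ into two sides, and let $L$ be the set of positions output on one side. Then at least $\lambda(L)$ bits pass between the sides.*

*Proof.* Call the sequence of these bits the transcript. Suppose two messages, with codewords $c$ and $c'$, have the same transcript. Give the first side its inputs from the first message, and the other side its inputs from the second. By induction on the clock cycle, the transcript is unchanged. The output $(c_L,c'_{\bar L})$ is therefore a codeword.

It follows that $c-c'$ is the sum of a codeword supported on $L$ and a codeword supported on $\bar L$. Such sums form a space of dimension $(K-r(\bar L))+(K-r(L))=K-\lambda(L)$. Hence at most $2^{K-\lambda(L)}$ messages share any one transcript. ∎

**Theorem 2.** *Every encoder for a polar code satisfies*
$$E=\tilde\Omega(N^{3/2}/\chi)\qquad\text{and}\qquad AT^2=\tilde\Omega(N^2/\chi^2).$$

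*Proof.* Order the output nodes from left to right, and consider the columns containing the $(N/8)$th node from each end. Do the same for rows. The closed box bounded by these two columns and two rows contains at least $N/2$ output nodes. One of its sides thus has length at least $\sqrt{N/2}$.

This gives $\Omega(\sqrt N)$ parallel grid lines, each with at least $N/8$ output nodes on either side. By (1), (2) and Lemma 5, each line is crossed by at least $7b_n/16$ bits. Therefore $E=\Omega(\sqrt N\,b_n)$.

If the minimum bisection of the output nodes cuts $\omega$ wires, the same results give $2\omega T\ge b_n$. Lemma 1 then gives $AT^2\ge b_n^2/16$. Both claims now follow from Lemma 2(a). ∎

*Remark 2.* For comparison, the $N^{3/2}$ bound of [1] for Arıkan's labeling persists when $q$ is unrestricted. Let $\mathcal A'$ be the inputs on the side of $L$. The number of bits exchanged is at least each of $\operatorname{rank}F(\mathcal A',\bar L)$ and $\operatorname{rank}F(\mathcal A\setminus\mathcal A',L)$. By Lemma 3 and Harris's inequality, these ranks sum to at least $|\mathcal A\cap D(L)\cap D(\bar L)|\ge p(1-p)K$. The same grid lines now give $E=\Omega(N^{3/2})$.

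## V. Lower Bound for All Decoders

A bisection does not suffice for decoders, since each half of a codeword may be decodable on its own. We instead divide the circuit into polylogarithmically many regions. By (3), the positions in each region carry more entropy than the channel can deliver there.

We will use Marton's coupling [20]. If $\pi$ is a product distribution on $N$ symbols and $G$ is an event of positive probability, then $\pi$ and $\pi(\cdot\mid G)$ have a coupling with expected Hamming distance at most $\sqrt{(N/2)\ln(1/\pi(G))}$.

**Theorem 3.** *Fix $c\ge1$ and $P_{\mathrm e}<1$. If $N^{-c}\le\delta\le1/N$, then every decoder for the polar code with block error probability at most $P_{\mathrm e}$ satisfies $E=\tilde\Omega(N^{3/2}/\chi)$.*

*Proof.* Let $G$ be the event of correct decoding. Draw the message $U$ and the channel output $Y'$ from their joint law conditioned on $G$, and let $X$ be the codeword of $U$. Conditioning multiplies probabilities by at most $1/(1-P_{\mathrm e})$. Thus, for any set $\mathcal O$ of message bits and any set $L$ of positions,
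$$H(U_{\mathcal O})\ge|\mathcal O|-O(1),\qquad H(X_L)\ge r(L)-O(1). \tag{4}$$

For each value of $U$, couple $Y'$ with an unconditioned channel output $Y$ for the input $X$. Under the conditioned law of $U$, the mean of $1/\Pr(G\mid U)$ is at most $1/\Pr(G)$. By Jensen's inequality, $Y$ and $Y'$ therefore differ in $O(\sqrt N)$ positions on average. Fano's inequality and concavity give
$$\sum_xH(Y'_x\mid Y_x)=O(\sqrt N\log N). \tag{5}$$

Consider a region of the circuit that receives the channel outputs in $L$ and produces the message bits in $\mathcal O$. Let $B$ be the number of bits that enter it along wires. When the circuit runs on $Y'$, these bits and $Y'_L$ determine $U_{\mathcal O}$. Hence
$$B\ge H(U_{\mathcal O}\mid Y_L)-H(Y'_L\mid Y_L). \tag{6}$$

Choose $J=O(n)$ with $Z(W)^J\le N^{-2}$. Then $J$ conditionally independent copies of $Y_L$ determine $X_L$ with error probability at most $1/N$. Fano's inequality and subadditivity give
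$$H(X_L\mid U_{\mathcal O})\le J\,I(X_L;Y_L\mid U_{\mathcal O})+2.$$
Also $H(X_L\mid U_{\mathcal O})\ge H(X_L)-|\mathcal O|$. Since $U_{\mathcal O}\to X_L\to Y_L$ is a Markov chain, (4) yields
$$
\begin{aligned}
H(U_{\mathcal O}\mid Y_L)&=H(U_{\mathcal O})-I(X_L;Y_L)+I(X_L;Y_L\mid U_{\mathcal O})\\
&\ge|\mathcal O|-C|L|+\frac{r(L)-|\mathcal O|}{J}-O(1).
\end{aligned}\tag{7}
$$

Take $i$ from Lemma 2(c), and tile the plane by squares of side $\sigma=\lfloor2^{(i-2)/2}\rfloor=\tilde\Omega(\sqrt N)$. Each tile contains at most $2^{i-2}$ input nodes. Group the tiles greedily into $O(2^{n-i})=\tilde O(1)$ regions, each containing at most $2^{i-1}$ input nodes.

Sum (6) and (7) over the regions. The sizes $|L|$ sum to $N$, and the sizes $|\mathcal O|$ sum to $RN$. Using (1), (3) and (5), we get
$$\sum B\ge-N\varepsilon+\frac{b_i}{2J}-\tilde O(\sqrt N)\ge N\varepsilon,$$
because $b_i\ge n^2N\varepsilon$ and $N\varepsilon=\Omega(N^{0.58})$.

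Thus at least $N\varepsilon$ bits cross tile boundaries. This holds for each of the $\sigma$ diagonal shifts of the tiling, and each grid line is a tile boundary for exactly one shift. Hence $E=\Omega(\sigma N\varepsilon)$. ∎

## VI. Upper Bounds

### A. Pruned Systematic Encoding

Define an involution $\Phi_i$ on binary vectors as follows. For every mixed prefix $w$ of length $i-1$ and every suffix $y$, add the entry at $w1y$ to the entry at $w0y$. The encoding algorithm has four steps.

1. Place the message in the positions $\mathcal A$, with zeros elsewhere.
2. Apply $\Phi_1,\ldots,\Phi_n$.
3. Set the entries outside $\mathcal A$ to zero.
4. Apply $\Phi_n,\ldots,\Phi_1$.

**Lemma 6.** *For increasing $\mathcal A$, this algorithm computes a systematic labeling of $\mathcal C(\mathcal A)$.*

*Proof.* Let $\mathcal C_w=\mathcal C(\{y:wy\in\mathcal A\})$, and let $i$ be the length of $w$. We claim that, once Step 4 has applied the stages with index greater than $i$, the entries with prefix $w$ form a word of $\mathcal C_w$.

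If $w$ is pure, those stages do not touch these entries. The claim then holds because $\mathcal C_w$ is either the whole space or, like the entries, zero. If $w$ is mixed, it follows by downward induction from $\mathcal C_w=\{(a+b,b):a\in\mathcal C_{w0},\,b\in\mathcal C_{w1}\}$. Taking $w$ empty shows that the output is a codeword.

Since $\mathcal A$ is increasing, each stage computes the entries in $\mathcal A$ from entries in $\mathcal A$ alone. Step 3 does not affect these entries, so Step 4 restores them to the message. ∎

### B. The Encoding Circuit

By Lemma 2(b), and because $2\sqrt2/3<1$,
$$\tau:=\Big\lceil\sum_{i<n}M_i2^{-i/2}\Big\rceil=\tilde O(\sqrt N\varepsilon). \tag{8}$$
The rounding is harmless by Lemma 2(a).

**Theorem 4.** *Every polar code has a systematic encoder with $A=\tilde O(N)$ and $T=\tilde O(\sqrt N/\chi)$. Its energy is $\tilde O(N^{3/2}/\chi)$ even when $q=1$.*

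*Proof.* Build a binary tree with one *unit* at level $i$ for each suffix $y$ of length $n-i$. Its children are the units $0y$ and $1y$. The leaves, at level 0, hold the input and output nodes.

Unit $y$ at level $i\ge1$ is a chain of $M_{i-1}$ cells, one for each mixed prefix $w$ of length $i-1$. In Step 2, the cell receives the entries at $w0y$ and $w1y$ from the children and performs its addition. It passes the entry at $way$ to the parent if $wa$ is mixed. Otherwise no later stage of Step 2 uses the entry, so the cell keeps it and applies Step 3 to it. Step 4 runs the same process downward. Each cell has its own cycle counter for control, and has polylogarithmic area.

Entries travel in shift registers that run along the chains in lexicographic order. Cut every register into pieces of length at most $\tau$, and join corresponding pieces of child and parent by a wire. Since $M_{i-1}\le\tau2^{(i-1)/2}$, a unit at level $i$ needs $O(2^{i/2})$ wires to its children. Each level takes $\tilde O(\tau)$ cycles, so $T=\tilde O(\tau)$.

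A chain at level $i$ has at most $2^i$ cells, so it folds into a square of side $\tilde O(2^{i/2})$. A wire can be added between two nodes of a layout by inserting $O(1)$ new rows and columns [16]. To lay out a subtree of height $i$, arrange its four subtrees of height $i-2$ in a square, then add the three remaining units and their wires. The side lengths satisfy $\sigma_i\le2\sigma_{i-2}+\tilde O(2^{i/2})$. Hence $\sigma_n=\tilde O(\sqrt N)$. ∎

### C. The Decoding Mesh

**Theorem 5.** *Every polar code has a decoder for the systematic labeling with block error probability at most $N\delta$ and energy $\tilde O(N^{3/2}/\chi)$.*

*Proof.* We use the algorithm of [17]. A call at prefix $w$ starts from log-likelihood ratios $\alpha_w(y)$ and returns bits $\hat c_w(y)$. If $w$ is pure and frozen, it returns zeros. If $w$ is pure and unfrozen, it returns hard decisions. If $w$ is mixed, it calls $w0$ and then $w1$, with
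$$
\begin{aligned}
\alpha_{w0}(y)&=2\tanh^{-1}\!\big(\tanh(\alpha_w(0y)/2)\tanh(\alpha_w(1y)/2)\big),\\
\alpha_{w1}(y)&=\alpha_w(1y)+(-1)^{\hat c_{w0}(y)}\alpha_w(0y),
\end{aligned}
$$
and returns $(\hat c_{w0}+\hat c_{w1},\hat c_{w1})$. The circuit outputs the entries of the final word that lie in $\mathcal A$.

*Error probability.* Round all finite values to within $N^{-2}$, and represent $\pm\infty$ by special symbols. Finite values have magnitude $O(N)$, so $O(\log N)$ bits suffice. Both updates are 1-Lipschitz in each argument, so the accumulated error is at most $2/N$.

Consider the exact values computed with all earlier decisions correct. By symmetry, the value $\alpha_w(y)$, signed toward the transmitted bit, is distributed as the log-likelihood ratio $\alpha$ of $W_w$ under input 0. In particular $\mathbb E[e^{-\alpha/2}]=Z(W_w)$. At a pure unfrozen prefix, $Z(W_w)\le Z(W_{w0\cdots0})\le\delta$. A first error at any given decision thus has probability at most $\Pr(\alpha\le2/N)\le e^{1/N}\delta$. There are $K\le N-1$ decisions, and $e^{1/N}(N-1)\le N$.

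*Energy.* Use a mesh of processors of polylogarithmic area. Put processor $x$ in column $x_1+2x_3+4x_5+\cdots$ and row $x_2+2x_4+\cdots$. Two processors that agree beyond coordinate $j$ are then $O(2^{j/2})$ hops apart. Processor $wy$ stores $\alpha_w(y)$, $\hat c_w(y)$ and the type of $w$. A single token of $O(\log N)$ bits carries out the algorithm, and only the processors handling it are active. Each hop or arithmetic operation costs energy $\tilde O(1)$.

A call at a prefix of length $i$ makes $O(1)$ sweeps through the processors with that prefix. Visit them in counting order, with coordinate $i+1$ least significant. The carry stops at coordinate $j$ on $2^{n-j}$ occasions, so a sweep takes
$$O\Big(\sqrt N+\sum_{j>i}2^{n-j}2^{j/2}\Big)=O(N2^{-i/2})$$
hops, including travel to its starting point. Charge each call at a pure prefix to its mixed parent. The total energy is then $\tilde O(N\tau)$, and (8) completes the proof. ∎

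## VII. Energy as a Function of the Gap to Capacity

Theorems 2–5 combine as follows.

**Corollary 1.** *The minimum energy of an encoder for a polar code is $\tilde\Theta(N^{3/2}/\chi)$, and the minimum of $AT^2$ is $\tilde\Theta(N^2/\chi^2)$. If $\delta=P_{\mathrm e}/N$ for a fixed $P_{\mathrm e}\in(0,1)$, the minimum energy of a decoder with block error probability at most $P_{\mathrm e}$ is also $\tilde\Theta(N^{3/2}/\chi)$.*

This statement does not assume that a scaling exponent exists. Suppose that $\delta=P_{\mathrm e}/N$ and $N=\chi^{\mu+o(1)}$. Then both minimum energies are
$$\chi^{3\mu/2-1+o(1)},$$
whereas encoding with Arıkan's labeling costs $\chi^{3\mu/2+o(1)}$.

For this threshold it is known that $N=\Omega(\chi^{3.579})$ [21] and $N=O(\chi^{4.714})$ [22], and that $N=O(\chi^{3.639})$ on the erasure channel [22]. Hence the minimum energies satisfy
$$\tilde\Omega(\chi^{4.3685})\le E\le\tilde O(\chi^{6.071}).$$
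Sharper bounds on $\mu$, such as that of [23], can be substituted directly. On the erasure channel the upper bound becomes $\tilde O(\chi^{4.4585})$, below the lower bound $\Omega(\chi^{5.325})$ of [1].

The next example shows that the restriction on $\delta$ in Theorem 3 cannot simply be dropped.

**Example 2.** Let $\delta=2^{-\sqrt N}$, so that $R\to C/2$ [24]. By Theorem 2, every encoder needs energy $\tilde\Omega(N^{3/2})$.

Put $d=\lfloor\log(\sqrt N/(2n))\rfloor$, and divide the positions into $2^d$ blocks according to their last $d$ coordinates. The restriction of a codeword to a block lies in $\mathcal C(\{w:w1^d\in\mathcal A\})$. Every such $w$ has $Z(W_w)\le\delta^{2^{-d}}\le N^{-2}$. Decode each block on its own mesh, as in Theorem 5. The total error probability is at most $1/N$. The trivial bound $M_i\le2^i$ gives total energy $\tilde O(2^d(N/2^d)^{3/2})=\tilde O(N^{5/4})$.

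## VIII. Future Work

We have not optimized the logarithmic factors, and their true powers are unknown. For very small thresholds, as in Example 2, the minimum decoding energy as a function of the target error probability remains open. Our optimal decoder is also highly serial, and we do not know how fast a decoder with this energy can be. Finally, Theorem 1 uses the structure of Arıkan's $2\times2$ kernel. An analogue for larger kernels would show whether the rule $N^{3/2}/\chi$ extends to them.

## Appendix: Proof of Lemma 2

### A. The Polarization Process

We use three standard facts about a symmetric channel $V$ with capacity $I$ and Bhattacharyya parameter $Z$ [4], [25].

- **(F1)** $Z(V^1)=Z^2$ and $Z\sqrt{2-Z^2}\le Z(V^0)\le2Z-Z^2$.
- **(F2)** $1-Z\le I\le\sqrt{1-Z^2}$.
- **(F3)** The capacities of $V^1$ and $V^0$ are $I\pm\Delta$, where $0\le\Delta\le I(1-I)$. Moreover, $\Delta$ is bounded away from 0 when $I$ is bounded away from 0 and 1.

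Let $S$ be uniform on $\{0,1\}^n$. Let $I_i$, $Z_i$ and $\Delta_i$ be the parameters of $W_{S_1\cdots S_i}$. Put $\ell_i=\log(1/Z_i)$ and $v_i=\mathbb E[I_i(1-I_i)]$.

By (F1), a step 1 doubles $\ell$, and a step 0 lowers it by an amount in $[0,1]$. After $u$ ones and $z$ zeros in any order, an initial value $\ell$ therefore becomes a value in
$$\big[(\ell-z)2^u,\ \ell2^u\big]. \tag{9}$$

**Lemma 7.** *There are constants $a\in(0,1/2)$ and $\rho<1$ such that, for all $i$,*
$$\tfrac34v_i\le v_{i+1}\le\rho v_i,\qquad\Pr(a\le Z_i\le1-a)\ge v_i,$$
$$\mathbb E\Delta_i=\Omega(v_i),\qquad\Pr(N^{-2}\le\ell_i\le4n)=O(n^2v_i).$$

*Proof.* By (F3), $v_i-v_{i+1}=\mathbb E\Delta_i^2\le v_i/4$.

Let $\psi(z)=(\log\min\{z,1-z\})^{-2}\le1$. From (F1) we also get $1-Z(V^1)\le2(1-Z)$ and $1-Z(V^0)\le4(1-Z)^2$. Thus, as $Z$ tends to 0 or 1, the average of $\psi$ over the two transforms is at most $(5/8+o(1))\psi(Z)$. In particular it is at most $0.7\psi(Z)$ outside a compact subinterval of $(0,1)$. Inside that interval, $I(1-I)$ is bounded below by (F2). Hence
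$$\mathbb E\psi(Z_{i+1})\le0.7\,\mathbb E\psi(Z_i)+O(v_i).$$
Since $0.7<3/4$, induction gives $\mathbb E\psi(Z_i)=O(v_i)$. The last claim follows by Markov's inequality, since $\psi(Z_i)\ge(4n)^{-2}$ on the event in question.

By (F2), $I(1-I)\le\min\{Z,\sqrt{2(1-Z)}\}$, which is $o(\psi(Z))$ at both endpoints. For small enough $a$, the values $Z_i\notin[a,1-a]$ therefore contribute at most $v_i/2$ to $v_i$. This proves $\Pr(a\le Z_i\le1-a)\ge v_i$. Now (F2) and (F3) show that $\mathbb E\Delta_i$ and $\mathbb E\Delta_i^2$ are both $\Omega(v_i)$, which gives the remaining claims. ∎

Put $t=\log(1/\delta)\ge n$ and $k=\lceil\log t\rceil$. By (9), every member of $\mathcal A$ has at least $k-O(1)$ ones. Since $R\ge R_0$, it follows that $k\le n/2+O(\sqrt n)$.

Let $\mathrm{Bin}(m)$ denote a binomial variable with parameters $m$ and $1/2$, and define
$$\beta(m)=\Pr(\mathrm{Bin}(m)\le k),\qquad\Gamma=\max_{0\le m\le n}v_{n-m}\beta(m).$$
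Markov's inequality applied to $3^{-\mathrm{Bin}(m)}$ gives $\beta(m)\le3^k(2/3)^m$. With Lemma 7, this yields
$$v_0(3/4)^n\le v_n\le\Gamma,\qquad v_{n-m}\beta(m)\le3^k(8/9)^mv_n. \tag{10}$$
We will show that $\varepsilon$ and $b_n/N$ are both $\tilde\Theta(\Gamma)$.

### B. Upper Estimates

We claim that, for $i\le n$,
$$\Pr(N^{-2}\le\ell_i\le2t)=O\big(n^3(4/3)^{n-i}\Gamma\big). \tag{11}$$
Lemma 7 handles the case $\ell_i\le4n$. Otherwise let $j<i$ be the last time at which $\ell_j\le4n$. Then $\ell_j>2n$. By (9), the number $u$ of ones in steps $j+1,\ldots,i$ satisfies $n2^u\le2t$, so $u\le k$. These steps are independent of $\ell_j$. The probability of this case is therefore at most
$$\sum_{j<i}O(n^2v_j)\,\beta(i-j).$$
Since $v_j\le(4/3)^{n-i}v_{n-(i-j)}$, this proves (11).

For a mixed prefix $w$ of length $i$, the extension $w1\cdots1$ lies in $\mathcal A$ and $w0\cdots0$ does not. By (9), $t/N\le\ell_i<t+n\le2t$. So (11) gives
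$$M_i=\tilde O\big((2/3)^{n-i}N\Gamma\big). \tag{12}$$

Since $\mathbb EI_n=C$,
$$\varepsilon=\mathbb E[I_n;\,S\notin\mathcal A]-\mathbb E[1-I_n;\,S\in\mathcal A]. \tag{13}$$
By (F2), the second expectation lies in $[0,\delta]$, and $I_n=O(1/N)$ when $\ell_n<N^{-2}$. Thus (10) and (11) give $\varepsilon=\tilde O(\Gamma)$.

### C. Lower Estimates

Let $m^*$ attain the maximum defining $\Gamma$. By (10), $m^*\le10k$. Put $m=\max\{m^*,\min\{2k,n\}\}$. The sequence $v_i$ is decreasing, and $\beta\ge1/2$ on $[0,2k]$. Therefore
$$v_{n-m}\beta(m)\ge\Gamma/2,\qquad2k-O(\sqrt k)\le m\le10k.$$

In this range, $\beta(m)=O(k)\Pr(\mathrm{Bin}(m)=k)$. Also, near $(m,k)$, changing either parameter by one changes this point probability by a bounded factor. Hence, whenever $m'=m-O(\log k)$ and $k'=k-O(\log k)$,
$$\Pr(\mathrm{Bin}(m')=k')\ge k^{-O(1)}\beta(m). \tag{14}$$

With probability at least $v_{n-m}$, we have $Z_{n-m}\in[a,1-a]$. From any such state we prescribe $O(\log k)$ further steps, as follows.

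First apply ones until $\ell\ge4$. This takes $O(1)$ steps and leaves $\ell=O(1)$. By (F1), one zero would now lower $\ell$ by an amount in $[0.4,1]$. It would thus lower $\log\ell$ by an amount in $[2\eta,1/2]$, for a constant $\eta>0$. By applying or omitting this zero, we reach a value $\ell^*=\Theta(1)$ for which $\log(t/\ell^*)$ is at distance at least $\eta$ from every integer. With $\kappa=\lfloor\log(t/\ell^*)\rfloor=k-O(1)$, we have
$$2^\eta t/2\le\ell^*2^\kappa\le2^{-\eta}t.$$
Next apply $\nu=O(\log k)$ ones, enough that $10k\le(1-2^{-\eta})\ell^*2^\nu$.

There remain $m-O(\log k)$ steps before time $n-1$. Suppose that exactly $\kappa-\nu$ of them are ones. At most $10k$ are zeros, so (9) gives $t/2\le\ell_{n-1}<t$. The resulting prefix is mixed. The prescribed steps have probability $k^{-O(1)}$, so (14) yields
$$b_n=M_{n-1}=\tilde\Omega(N\Gamma). \tag{15}$$

If $w$ is mixed and has length $n-1$, then $Z(W_w)\le\sqrt\delta$. Its extension $w0$ lies outside $\mathcal A$ and has capacity at least $1-2\sqrt\delta\ge1/2$. By (13), $\varepsilon\ge b_n/(2N)-1/N$. With (10) and (15), this gives $\varepsilon=\tilde\Omega(\Gamma)$.

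We have shown that $\varepsilon=\tilde\Theta(\Gamma)$. Parts (a) and (b) now follow from (10), (12) and (15), since $\log(4/3)<0.42$.

### D. Earlier Coordinates

Suppose that $\delta\ge N^{-c}$. Then $3^k=O(n^2)$, so (10) gives $\varepsilon=\tilde O(v_n)$.

Let $f$ be the indicator of $\mathcal A$. By (13), $\mathbb E|f(S)-I_n|\le\varepsilon+2\delta\le3\varepsilon$. Since $(I_i)$ is a martingale,
$$\frac{b_i}{N}=\mathbb E[(2S_i-1)f(S)]\ge\mathbb E[(2S_i-1)I_n]-3\varepsilon=\mathbb E\Delta_{i-1}-3\varepsilon.$$
By Lemma 7, the right side is $\Omega(\rho^{-(n-i)}v_n)-3\varepsilon$. This exceeds $n^2\varepsilon$ when $n-i$ is a sufficiently large constant multiple of $\log n$, which proves (c). ∎
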